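# An Elementary Proof of the Zhao–Li Trajectory Theorem for Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li (2001a) introduced a continuation trajectory for the complementarity problem with a continuous map $f$, using a homotopy parameter $\theta$ and a regularization weight $\phi(\theta)$. We give a short proof of their main theorem. For a $P_0$-function, the existence, uniqueness and continuity of the trajectory follow by eliminating one variable at a time with the intermediate value theorem. No degree theory, fixed-point theorem or a priori bound is needed. For a $P_*$-function, completing a square shows that, if $\theta/\phi(\theta)$ is bounded near zero, the trajectory is bounded exactly when the problem is solvable. If $\theta/\phi(\theta)\to0$, the trajectory converges to the least element solution when there is one, and to the least 2-norm solution when the problem is monotone and solvable. Two of the original assertions, on boundedness under a properness condition and on differentiability, need hypotheses on $\phi$ that were not stated. We supply these hypotheses and show that they are necessary.

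*Key words.* Complementarity problems, homotopy continuation trajectories, Tikhonov regularization, $P_0$-functions, $P_*$-functions.

## 1. Introduction

Throughout, $R^n_+$ and $R^n_{++}$ are the nonnegative and positive orthants, $e=(1,\dots,1)^T$, $X=\mathrm{diag}(x)$, and $\|\cdot\|$ is the 2-norm. Vector inequalities, intervals, minima, and the operations $[x]_+=\max\{x,0\}$ and $[x]_-=\min\{x,0\}$ are understood componentwise.

Let $f:R^n\to R^n$ be continuous. The complementarity problem CP($f$) asks for a point of
$$\mathrm{SOL}(f)=\{x\in R^n:\ x\ge0,\ f(x)\ge0,\ x^Tf(x)=0\}.$$
The classical continuation trajectories for this problem are studied under a strict feasibility assumption; see Kojima, Megiddo, and Noma (1991). Zhao and Li (2001a), cited below as ZL, removed that assumption by adding a Tikhonov term. Fix $(a,b)\in R^n_{++}\times R^n$ and a continuous, strictly increasing function $\phi:R_+\to R_+$ with $\phi(0)=0$. Their system is
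$$(x,y)>0,\qquad Xy=\theta a,\qquad y=(1-\theta)\big(f(x)+\phi(\theta)x\big)+\theta b, \tag{1}$$
where $\theta\in(0,1)$. Its solutions $(x(\theta),y(\theta))$ form the *trajectory*. The trajectory is called *bounded* if its part over $(0,\delta]$ is bounded for every $\delta<1$. Related trajectories and algorithms appear in Zhao and Li (2001b, 2006) and, for cone programs, in Cummins, Santamaria, and O'Donoghue (2026).

By the main theorem of ZL we mean the results announced in their abstract, namely their Theorems 4.2, 5.1 and 5.2. We prove it in the following form.

- If $f$ is a $P_0$-function, (1) has a unique solution for each $\theta$. This solution is continuous in $\theta$, and it is $C^1$ if $f$ and $\phi$ are. The trajectory is bounded under Condition 4.2 below, and also under the weaker Condition 4.1 if $\theta/\phi(\theta)$ is bounded near $0$.
- If $f$ is a $P_*$-function and $\theta/\phi(\theta)$ is bounded near $0$, the trajectory is bounded if and only if CP($f$) is solvable.
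- Suppose $\theta/\phi(\theta)\to0$ as $\theta\to0$. For a $P_*$-function, $x(\theta)$ converges to the least element of $\mathrm{SOL}(f)$ if there is one. For a solvable monotone problem, it converges to the least 2-norm solution.

The two requirements on $\phi$ in the first item are absent from ZL. Without them the corresponding assertions are false, and for every $\phi$ that violates one of them §6 gives a counterexample. All other hypotheses are those of ZL.

The original proof obtains existence from degree theory, through an alternative theorem on exceptional sequences. It obtains continuity from a stability theorem for weakly univalent maps (Ravindran and Gowda 1997), and differentiability from the nonsingularity of a block matrix built from a $P$-matrix. Work on neighboring trajectories also relies on topological tools, such as degree theory (Gowda and Tawhid 1999) and the mountain pass theorem (Facchinei and Kanzow 1999). This raises a question: *Does the trajectory theorem need any of these tools?*

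We show that it does not. If the last equation of $x+g(x)=0$ is solved for the last unknown, and $g$ is a $P_0$-function, then the remaining system has the same form. One induction therefore gives existence, uniqueness, continuity and differentiability together. The $P_*$ and monotone assertions then follow from one inequality. We know of no earlier proof of the theorem by such elementary means.

Several ingredients are borrowed. The square-root reformulation in Lemma 3.1 is that of Chen and Harker (1993) and Kanzow (1996), and its compatibility with the $P_0$ property is familiar from Gowda and Tawhid (1999). Induction on the dimension for equations of this type goes back to Sandberg and Willson (1969), who treated a $P_0$-matrix plus an increasing diagonal map, and to the theory of $P$-functions of Moré and Rheinboldt (1973). The elimination step is a nonlinear version of the fact that Schur complements of $P$-matrices are $P$-matrices, and we do not claim the conclusion of Lemma 3.2 as new. Lemma 5.1 starts from inequality (25) of ZL, and the least-norm argument is the usual one for Tikhonov regularization (Subramanian 1988). Our contribution is the resulting short proof, the explicit estimate (7), and the two corrections.

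Section 2 fixes definitions, and §3 gives the reformulation and the elimination lemma. The main theorem is proved as Theorem 4.1 in §4 and Theorem 5.1 in §5. Each of these sections ends with short proofs of companion results of ZL, on which the main theorem does not depend. Section 6 shows that the hypotheses on $\phi$ are necessary, and §7 concludes.

## 2. Preliminaries

For $x,z\in R^n$, put $\Delta_i=(x_i-z_i)(f_i(x)-f_i(z))$.

**Definition 2.1.** The map $f$ is

(a) a *$P_0$-function* if, whenever $x\ne z$, some index $i$ has $x_i\ne z_i$ and $\Delta_i\ge0$;

(b) *semimonotone* if this holds whenever $x\ge z$ and $x\ne z$;

(c) a *$P_*$-function* with constant $\tau\ge0$ if $\sum_i(\Delta_i+\tau[\Delta_i]_+)\ge0$ for all $x,z$;

(d) *monotone* if (c) holds with $\tau=0$.

A $P_*$-function is a $P_0$-function, since the sum in (c) is negative at any pair that violates (a). A *least element* of $\mathrm{SOL}(f)$ is a solution $u$ with $u\le u'$ for every solution $u'$.

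We use the parameter set $\Pi=R_{++}\times R^n_+\times R^n$. For $p=(\mu,c,d)\in\Pi$, consider the system
$$(x,v)\ge0,\qquad Xv=c,\qquad v=f(x)+\mu x+d. \tag{2}$$
For $\theta\in(0,1)$ we always write
$$t=\frac{\theta}{1-\theta},\qquad \mu=\phi(\theta),\qquad r=\frac t\mu,\qquad p(\theta)=(\mu,ta,tb).$$
Since $ta>0$, the substitution $y=(1-\theta)v$ turns (1) into (2) with $p=p(\theta)$. Also, $p(\theta)\to0$ as $\theta\to0$, and $r$ is bounded near $0$, or tends to $0$, exactly when $\theta/\phi(\theta)$ does.

Passing to the limit in (2) gives the following fact.

**Lemma 2.1.** *If $(x^k,v^k)$ solves (2) for $p^k$, with $p^k\to0$ and $x^k\to x^*$, then $v^k\to f(x^*)$ and $x^*\in\mathrm{SOL}(f)$.*

## 3. A fixed-point formulation and an elimination lemma

Define the continuous map $g:R^n\times\Pi\to R^n$ by
$$g_i(x,p)=\frac{w_i-\sqrt{w_i^2+4\mu c_i}}{2\mu},\qquad\text{where } w=f(x)+d. \tag{3}$$

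**Lemma 3.1.** *A pair $(x,v)$ solves (2) if and only if $v=f(x)+\mu x+d$ and $x+g(x,p)=0$. If $f$ is a $P_0$-function, or is semimonotone, then so is $g(\cdot,p)$.*

*Proof.* Let $v=w+\mu x$. The equation $x_i+g_i(x,p)=0$ reads
$$v_i+\mu x_i=\sqrt{(v_i-\mu x_i)^2+4\mu c_i}.$$
This means that $v_i+\mu x_i\ge0$ and $x_iv_i=c_i$. Since $c_i\ge0$, it is equivalent to $x_i\ge0$, $v_i\ge0$ and $x_iv_i=c_i$. The last assertion holds because $g_i(x,p)$ is a nondecreasing function of $f_i(x)$. $\square$

The next lemma applies to any map $g$, not only to (3).

**Lemma 3.2.** *Let $\Lambda\subseteq R^m$, and let $g:R^n\times\Lambda\to R^n$ be continuous, with $g(\cdot,p)$ a $P_0$-function for each $p\in\Lambda$. Then*
$$x+g(x,p)=0 \tag{4}$$
*has exactly one solution for each $p$, and this solution is continuous in $p$. It is $C^1$ if $\Lambda$ is open and $g$ is $C^1$.*

*Proof.* We use induction on $n$. Write $x=(z,s)$ with $s\in R$, and put $\omega=(z,p)$. The last equation of (4) is
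$$G(s,\omega):=s+g_n(z,s,p)=0.$$
The $P_0$ property, applied to two points that differ only in $s$, shows that $g_n$ is nondecreasing in $s$. Hence
$$G(s,\omega)-G(s',\omega)\ge s-s'\qquad\text{for } s\ge s'.$$
By the intermediate value theorem, $G(\cdot,\omega)$ has exactly one zero $\sigma(\omega)$. The same inequality gives
$$|\sigma(\omega)-\sigma(\omega_0)|\le|G(\sigma(\omega_0),\omega)|,$$
and the right side tends to $0$ as $\omega\to\omega_0$. So $\sigma$ is continuous. In the $C^1$ case $\partial G/\partial s\ge1$, so $\sigma$ is $C^1$ by the implicit function theorem for a single equation. This settles $n=1$.

For $n>1$, system (4) is equivalent to $s=\sigma(z,p)$ together with
$$z+\tilde g(z,p)=0,\qquad\text{where }\ \tilde g_i(z,p)=g_i(z,\sigma(z,p),p)\quad(i<n).$$
The map $\tilde g$ is continuous, and it is $C^1$ in the $C^1$ case. It remains to check that $\tilde g(\cdot,p)$ is a $P_0$-function. Let $z\ne z'$, and put $x=(z,\sigma(z,p))$ and $x'=(z',\sigma(z',p))$. Some index $i$ satisfies
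$$x_i\ne x_i',\qquad (x_i-x_i')\big(g_i(x,p)-g_i(x',p)\big)\ge0.$$
Both points satisfy the last equation of (4), so for $i=n$ this product would equal $-(x_n-x_n')^2<0$. Thus $i<n$, and the same index serves for $\tilde g$. The induction hypothesis applied to $\tilde g$ finishes the proof. $\square$

## 4. Existence and boundedness of the trajectory

We recall the two properness conditions of ZL, with their numbering.

**Condition 4.1.** For every $(a',b')\in R^n_{++}\times R^n$ there is a $\gamma\in(0,1)$ such that the solutions of (2) with
$$0<\mu\le\gamma,\qquad c\in\tfrac{\mu}{1-\mu}\,[0,a'],\qquad d\in\tfrac{\mu}{1-\mu}\,\big[[b']_-,[b']_+\big]$$
form a bounded set.

**Condition 4.2.** There is a $\gamma>0$ such that the solutions of (2) with $p$ in
$$\Pi_\gamma=(0,\gamma]\times[0,\gamma e]\times[-\gamma e,\gamma e]$$
form a bounded set.

**Theorem 4.1.** *Let $f$ be a continuous $P_0$-function.*

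(a) *System (1) has exactly one solution $(x(\theta),y(\theta))$ for each $\theta\in(0,1)$.*

(b) *This solution is continuous in $\theta$.*

(c) *The trajectory is bounded if Condition 4.2 holds, or if Condition 4.1 holds and $\theta/\phi(\theta)$ is bounded near $0$.*

(d) *If $f$ is $C^1$ and $\phi$ is $C^1$ on $(0,1)$, then the solution is $C^1$ in $\theta$.*

*Proof.* By Lemma 3.1, parts (a), (b) and (d) are Lemma 3.2 for the map $(x,\theta)\mapsto g(x,p(\theta))$. For (d), note that the radicand in (3) is positive because $ta>0$.

By (b), it suffices in (c) to bound $(x,v)$ for small $\theta$. Under Condition 4.2 this is immediate, since $p(\theta)\in\Pi_\gamma$ for small $\theta$. Under the other hypothesis, choose $K>0$ with $r\le K$ near $0$, and take $\gamma$ from Condition 4.1 for $(a',b')=(Ka,Kb)$. For small $\theta$ we have $\mu\le\gamma$ and $t\le K\mu/(1-\mu)$, so $p(\theta)$ is among the parameters in that condition. $\square$

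The next two results are not needed for the main theorem. The first, combined with Theorem 4.1(c), recovers Theorem 4.3 of ZL without the theory of weakly univalent maps.

**Proposition 4.1.** *If $f$ is a continuous $P_0$-function and $\mathrm{SOL}(f)$ is nonempty and bounded, then Condition 4.2 holds.*

*Proof.* By Lemmas 3.1 and 3.2, the $x$-part $\xi(p)$ of the solution of (2) is well defined and continuous on $\Pi$. Fix $u\in\mathrm{SOL}(f)$ and a number $\rho$ larger than the norm of every solution. Each set $\Pi_\gamma$ is convex and contains $(\mu,0,-\mu u)$ for small $\mu$. At that point $\xi=u$.

Suppose that $\xi$ is unbounded on every $\Pi_\gamma$. The intermediate value theorem then gives $p^k\in\Pi_{1/k}$ with $\|\xi(p^k)\|=\rho$. By Lemma 2.1, a cluster point of $\xi(p^k)$ is a solution of norm $\rho$, which is impossible. So $\xi$ is bounded on some $\Pi_\gamma$, and hence so is $v=f(\xi)+\mu\xi+d$. $\square$

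The second is Theorem 4.1 of ZL, with the same correction as in part (c) above. Its proof is the only place where we use Brouwer's theorem, which says that a continuous map of a compact box into itself has a fixed point. The truncation below is an explicit form of the device in Lemma 1 of Gowda and Tawhid (1999).

**Theorem 4.2.** *Let $f$ be continuous and semimonotone. Then (1) is solvable for each $\theta\in(0,1)$. Under either hypothesis of Theorem 4.1(c), the set of all solutions with $\theta\in(0,\delta]$ is bounded for each $\delta<1$.*

*Proof.* Put $T(x,\theta)=-g(x,p(\theta))\ge0$, and fix $0<\varepsilon\le\delta<1$. Choose $0=\rho_0<\rho_1<\cdots$ such that $T\le\rho_{j+1}e$ on $[0,\rho_je]\times[\varepsilon,\delta]$. We claim that, for $\theta\in[\varepsilon,\delta]$,
$$0\le x\le T(x,\theta)\quad\Longrightarrow\quad x\le\rho_ne. \tag{5}$$
If some component of $x$ exceeds $\rho_n$, then one of the $n$ intervals $(\rho_j,\rho_{j+1}]$, $0\le j<n$, contains no component of $x$. For that $j$, apply the semimonotonicity of $g$ to $x$ and $z=\min\{x,\rho_je\}$. It gives an index $i$ with
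$$\rho_j<x_i\le T_i(x,\theta)\le T_i(z,\theta)\le\rho_{j+1},$$
a contradiction. This proves (5).

The map $x\mapsto\min\{T(x,\theta),\rho_{n+1}e\}$ has a fixed point in $[0,\rho_{n+1}e]$. By (5) the truncation is inactive there, so $x=T(x,\theta)$, and Lemma 3.1 gives a solution of (1). Moreover, (5) bounds all solutions with $\theta\in[\varepsilon,\delta]$. Small $\theta$ are handled as in Theorem 4.1(c). $\square$

## 5. Limiting behavior of the trajectory

We first compare a point of the trajectory with a solution of CP($f$).

**Lemma 5.1.** *Let $(x,y)$ solve (1), and let $u\in\mathrm{SOL}(f)$. Then, for every $i$,*
$$(x_i-u_i)(f_i(x)-f_i(u))\le\mu q_i,\qquad\text{where }\ q_i=ra_i-(x_i-u_i)(x_i+rb_i).$$

*Proof.* The numbers $x_i,v_i,u_i,f_i(u)$ are nonnegative and $u_if_i(u)=0$. Hence
$$(x_i-u_i)(v_i-f_i(u))\le x_iv_i=\mu ra_i.$$
Now substitute $v_i=f_i(x)+\mu(x_i+rb_i)$. $\square$

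The function $s\mapsto s+\tau[s]_+$ is increasing and positively homogeneous. For a $P_*$-function with constant $\tau$, Lemma 5.1 therefore yields
$$\sum_{i=1}^n\big(q_i+\tau[q_i]_+\big)\ge0. \tag{6}$$

**Theorem 5.1.** *Let $f$ be a continuous $P_*$-function with constant $\tau$, so that Theorem 4.1 applies.*

(a) *For every $u\in\mathrm{SOL}(f)$ and $\theta\in(0,1)$,*
$$\|2x(\theta)-u+rb\|^2\le(1+\tau)\big(\|u+rb\|^2+4r\,e^Ta\big). \tag{7}$$

(b) *If $\theta/\phi(\theta)$ is bounded near $0$, the trajectory is bounded if and only if $\mathrm{SOL}(f)\ne\varnothing$.*

(c) *Let $\theta/\phi(\theta)\to0$ as $\theta\to0$. Suppose that $u$ is the least element of $\mathrm{SOL}(f)$, or that $f$ is monotone and $u$ is a solution of least 2-norm. Then $(x(\theta),y(\theta))\to(u,f(u))$ as $\theta\to0$.*

Since $\mathrm{SOL}(f)$ is closed, every solvable problem has a solution of least 2-norm. Part (c) thus covers all solvable monotone problems.

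*Proof.* (a) Completing the square gives
$$4q_i=\kappa_i-(2x_i-u_i+rb_i)^2,\qquad\text{where }\ \kappa_i=(u_i+rb_i)^2+4ra_i\ge0.$$
In particular $4[q_i]_+\le\kappa_i$. Inserting both relations in (6) gives (7).

(b) The function $r$ is bounded on each interval $(0,\delta]$ with $\delta<1$. If a solution exists, (7) bounds $x(\theta)$ on that interval, and (1) then bounds $y(\theta)$. The converse follows from Lemma 2.1.

(c) By (b), it suffices to show that every cluster point $x^*$ of $x(\theta)$, as $\theta\to0$, equals $u$. Lemma 2.1 gives $x^*\in\mathrm{SOL}(f)$, so $\|u\|\le\|x^*\|$ in both cases. Since $r\to0$, inequality (6) becomes in the limit
$$(x^*)^T(u-x^*)+\tau\sum_i[x_i^*(u_i-x_i^*)]_+\ge0.$$
The second term vanishes, in the first case because $0\le u\le x^*$ and in the second because we may take $\tau=0$. Hence
$$\|x^*-u\|^2=\|u\|^2-\|x^*\|^2-2(x^*)^T(u-x^*)\le0.$$
Thus $x(\theta)\to u$, and (1) gives $y(\theta)\to f(u)$. $\square$

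This completes the proof of the main theorem. Lemma 5.1 also gives Theorem 5.3 of ZL.

**Theorem 5.2.** *Let $f$ be continuous and semimonotone, and let $(x^k,y^k)$ solve (1) for $\theta_k$. Suppose that $\theta_k\to0$, $\theta_k/\phi(\theta_k)\to0$ and $x^k\to x^*$. Then $x^*$ is a weak Pareto minimal solution: it lies in $\mathrm{SOL}(f)$, and no solution $u$ satisfies $u<x^*$.*

*Proof.* Lemma 2.1 gives $x^*\in\mathrm{SOL}(f)$. If a solution $u$ satisfies $u<x^*$, then $q_i\to x_i^*(u_i-x_i^*)<0$ for every $i$. By Lemma 5.1, $x^k>u$ and $f(x^k)<f(u)$ for large $k$. This contradicts semimonotonicity. $\square$

## 6. An example

A single problem shows that none of the hypotheses on $\phi$ in Theorems 4.1 and 5.1 can be relaxed.

**Example 6.1.** Let $n=1$ and $f\equiv0$. This map is smooth and monotone, and $\mathrm{SOL}(f)=R_+$ has least element $0$.

Condition 4.1 holds with $\gamma=1/2$. Indeed, the pairs $(x,v)\ge0$ considered there satisfy
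$$xv\le2\mu a',\qquad |v-\mu x|\le2\mu|b'|.$$
Hence $x(x-2|b'|)\le2a'$ and $v\le x/2+|b'|$, so these pairs form a bounded set.

For $(a,b)=(1,0)$, system (1) gives
$$x(\theta)=\sqrt{\frac{\theta}{(1-\theta)\phi(\theta)}}.$$
The trajectory is therefore bounded only if $\theta/\phi(\theta)$ is bounded near $0$. It is $C^1$ only if $\phi$ is $C^1$ on $(0,1)$, and it converges to the least element only if $\theta/\phi(\theta)\to0$.

In particular, the choice $\phi(\theta)=\theta^2$, which ZL allow, contradicts the boundedness assertions of their Theorems 4.1 and 4.2(c) as printed. Their proof places $t(a,b)$ in the box of Condition 4.1 for $(a,b)$, which requires $\theta\le\phi(\theta)$. Likewise, any nondifferentiable admissible $\phi$ contradicts their Theorem 4.2(d). The standard choices $\phi(\theta)=\theta^\alpha$ with $0<\alpha\le1$ meet both added requirements.

## 7. Conclusions

For a continuous $P_0$-function, the trajectory of Zhao and Li can be constructed by solving one increasing scalar equation at a time. Its uniqueness and continuity come from the same induction, as does its differentiability when $f$ and $\phi$ are $C^1$. For a $P_*$-function, inequality (6) yields both the bound (7) and, when $\theta/\phi(\theta)\to0$, convergence in the least element and solvable monotone cases. Apart from these two arguments, the proof of the main theorem uses only a change of variables and compactness.

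## References

Chen, B., P. T. Harker. 1993. A non-interior-point continuation method for linear complementarity problems. *SIAM J. Matrix Anal. Appl.* **14** 1168–1190.

Cummins, M., M. Santamaria, B. O'Donoghue. 2026. Strongly monotone central path equations for quadratic cone programs. arXiv:2611.18403.

Facchinei, F., C. Kanzow. 1999. Beyond monotonicity in regularization methods for nonlinear complementarity problems. *SIAM J. Control Optim.* **37** 1150–1161.

Gowda, M. S., M. A. Tawhid. 1999. Existence and limiting behavior of trajectories associated with $P_0$-equations. *Comput. Optim. Appl.* **12** 229–251.

Kanzow, C. 1996. Some noninterior continuation methods for linear complementarity problems. *SIAM J. Matrix Anal. Appl.* **17** 851–868.

Kojima, M., N. Megiddo, T. Noma. 1991. Homotopy continuation methods for nonlinear complementarity problems. *Math. Oper. Res.* **16** 754–774.

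Moré, J. J., W. C. Rheinboldt. 1973. On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings. *Linear Algebra Appl.* **6** 45–68.

Ravindran, G., M. S. Gowda. 1997. Regularization of $P_0$-functions in box variational inequality problems. Report, Department of Mathematics and Statistics, University of Maryland Baltimore County.

Sandberg, I. W., A. N. Willson, Jr. 1969. Some theorems on properties of DC equations of nonlinear networks. *Bell System Tech. J.* **48** 1–34.

Subramanian, P. K. 1988. A note on least two norm solutions of monotone complementarity problems. *Appl. Math. Letters* **1** 395–397.

Zhao, Y. B., D. Li. 2001a. On a new homotopy continuation trajectory for nonlinear complementarity problems. *Math. Oper. Res.* **26** 119–146.

Zhao, Y. B., D. Li. 2001b. Existence and limiting behavior of a non-interior-point trajectory for nonlinear complementarity problems without strict feasibility condition. *SIAM J. Control Optim.* **40** 898–924.

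Zhao, Y. B., D. Li. 2006. A new path-following algorithm for nonlinear $P_*$ complementarity problems. *Comput. Optim. Appl.* **34** 183–214.
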